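# Two-sample extended empirical likelihood of every order for non-identically distributed observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-sample extended empirical likelihood of Tsao and Wu has coverage error $O(n^{-2})$ for just-determined estimating equations when each sample is identically distributed. We remove the assumption of identical distribution and reach every order. The observations may all have different laws, and need satisfy the estimating equations only on average. For each $k$ we construct an extended empirical likelihood on the full parameter space whose coverage exceeds the nominal level by an amount of exact order $D$, up to an error $O(n^{-k})$. Here $D\ge0$ measures the disagreement among the individual estimating equations. Thus undercoverage is always $O(n^{-k})$, and so is the whole coverage error when the equations have a common root. The result needs slightly more than $2k+2$ moments and no relation between the sample sizes. The construction translates the likelihood contours as well as dilating them. Without the translation, undercoverage of order $n^{-2}$ can occur.

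## 1. Introduction

Comparing two populations through the difference of a parameter is a standard use of empirical likelihood (Owen, 2001). For a difference of means, see Jing (1995), Liu et al. (2008) and Wu and Tsao (2013). Tsao and Wu (2014) treated $p$-dimensional parameters defined by estimating equations. They dilated the contours of the original empirical likelihood (OEL) by the composite similarity mapping of Tsao and Wu (2013), and obtained an extended empirical likelihood (EEL) on all of $\mathbb R^p$. Their main result, Theorem 5, gives coverage error $O(n^{-2})$ in the just-determined case, for two i.i.d. samples of comparable sizes with fifteen moments. For i.i.d. data the same rate is attained by Bartlett correction (DiCiccio et al., 1991; Chen and Cui, 2007) and by adjusted empirical likelihood (Liu and Chen, 2010). In smooth i.i.d. problems, higher orders can be reached by inverting Edgeworth expansions (Hall, 1983) or iterating the bootstrap (Hall and Martin, 1988).

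Fixed covariates, strata and changing measurement conditions all produce observations that are not identically distributed, and much less is known for them. Owen (1991) gave first-order empirical likelihood theory for triangular arrays. Chen (1993, 1994) obtained Bartlett corrections for correctly specified linear models with fixed design. Liu (1988) and Liu and Singh (1995) studied how far the i.i.d. bootstrap, including its one-term Edgeworth correction, survives heterogeneity. When the estimating equations hold only on average, i.i.d. variance estimates are conservative to first order; see Abadie et al. (2014). This does not control the higher-order terms, which can have either sign. An exact comparison with the i.i.d. case is available for Bernoulli trials (Hoeffding, 1956).

In this paper we prove a comparison of this kind, to every order, for general estimating equations. For each $k$, our EEL confidence region satisfies
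$$
C^{-1}D-Cn^{-k}\ \le\ P(\pi_0\in\mathcal C_{1-\alpha})-(1-\alpha)\ \le\ CD+Cn^{-k},\tag{1}
$$
where $n$ is the smaller sample size. The index $D$ is zero whenever each observation has an unbiased estimating function, however much the variances and other features of the laws differ. The procedure uses no information about the heterogeneity. With fifteen moments one may take $k=6$.

The recursive removal of i.i.d. error terms is a familiar idea. Our contribution is to show that corrections computed for i.i.d. data also remove the terms caused by heterogeneity, apart from a conservative one. For this the region is made locally unbiased, in the sense of Neyman (1937), to a sufficient order. We know of no earlier result of the form (1) for general estimating equations, even with $k=2$.

Section 2 gives the setting. Section 3 constructs the EEL, states (1), and shows that the translation used to obtain unbiasedness cannot be omitted. Section 4 treats Gini indices and regression coefficients. Proofs are in the Appendix.

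## 2. Two-sample original empirical likelihood (OEL) for heterogeneous samples

Let $Z_{ij}$, $i=1,2$, $j=1,\dots,n_i$, be independent, with laws $F_{ij}$ that may change with the sample sizes. Assume $n_1\ge n_2=n$ and put $\rho_i=(n/n_i)^{1/2}$. Let $F_i=n_i^{-1}\sum_jF_{ij}$, let $\hat F_i$ be the empirical law of sample $i$, and write $Ff=\int f\,dF$.

The estimating function $g(z,\theta)\in\mathbb R^p$ is infinitely differentiable in $\theta\in\mathbb R^p$. The parameters satisfy $F_ig(\cdot,\theta_{i0})=0$, and the target is $\pi_0=\theta_{20}-\theta_{10}$. Unless an argument is shown, functions in sample $i$ are evaluated at $\theta_{i0}$. Define
$$
l_i(\theta)=\inf\Big\{-2\sum_j\log(n_ip_j):\ p_j>0,\ \sum_jp_j=1,\ \sum_jp_jg(Z_{ij},\theta)=0\Big\}.
$$
The two-sample OEL is $l(\pi)=\inf_\theta\{l_1(\theta)+l_2(\theta+\pi)\}$. Let $\tilde\theta_i$ be a root of $\hat F_ig(\cdot,\theta)=0$, and let $\tilde\pi=\tilde\theta_2-\tilde\theta_1$.

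A *monomial* $u$ of degree $|u|\ge1$ is a product of $|u|$ functions, each a component of $g$ or of one of its $\theta$-derivatives. Fix an integer $k\ge1$. The constants in the following conditions do not depend on the sample sizes.

*Condition 1.* The matrices $G_i=F_i(\partial g/\partial\theta^T)$ and $V_i=F_i(gg^T)$ have bounded inverses.

*Condition 2.* There are $s>2k+2$, $d_0>0$ and a function $M\ge1$ with $F_iM^s\le C$ such that, for each $q\ge0$, the $\theta$-derivatives of $g$ of order $q$ are bounded by $C_qM(z)$ on $|\theta-\theta_{i0}|\le d_0$.

*Condition 3.* For every finite vector $U$ of monomials there is $c_0>0$ such that
$$
n^{-1}\sum_j\big|F_{2j}\exp\{\mathrm i(t^Tg+w^TU)\}\big|^2\le1-c_0\qquad\text{for }|t|\ge1,\ |w|\le c_0|t|.
$$

*Condition 4.* For all $c,d>0$, $\ P\{l_i(\theta)\le c\text{ for some }\theta\text{ with }|\theta-\theta_{i0}|>d\}=O(n^{-k})$.

Only finitely many derivatives and monomials are used for given $k$ and $s$. Condition 3 is an averaged Cramér condition on the smaller sample. For i.i.d. data it follows from Cramér's condition for a maximal affinely independent subvector of $(g,U)$ containing $g$, as in Bhattacharya and Ghosh (1978). It also allows fixed and discrete covariates. Condition 4 is a consistency requirement. The Appendix shows that it is automatic when $g$ is affine in $\theta$.

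Compared with the conditions printed in Tsao and Wu (2014), we use more derivatives, require Cramér's condition to be stable under small perturbations, and make the rank and consistency assumptions explicit. We drop identical distribution and comparable sample sizes, and need fewer moments for $k\le6$.

To measure heterogeneity, let $\delta_{ij}=F_{ij}g$ and $\Delta_i=n_i^{-1}\sum_j\delta_{ij}\delta_{ij}^T$. Put
$$
\Sigma=\sum_i\rho_i^2G_i^{-1}V_iG_i^{-T},\qquad
\Omega=\Sigma^{-1/2}\Big(\sum_i\rho_i^2G_i^{-1}\Delta_iG_i^{-T}\Big)\Sigma^{-1/2},\qquad D=\operatorname{tr}\Omega .
$$
Then $0\le\Omega\le I$, and $D$ is of the same order as $\sum_i\rho_i^2n_i^{-1}\sum_j|\delta_{ij}|^2$.

We need some notation for expansions. Let $\varepsilon=n^{-1/2}$ and
$$
\mu_{iu}=\rho_i^{(|u|-2)_+}F_iu,\qquad
\hat\mu_{iu}=\rho_i^{(|u|-2)_+}\hat F_iu(\cdot,\tilde\theta_i),\qquad
\zeta_{iu}=\rho_i^{(|u|-2)_+}\sqrt n\,(\hat F_i-F_i)u .
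$$
Give $\mu_{iu}$ weight $(|u|-2)_+$, give $\zeta_{iu}$ weight $|u|-1$, and give auxiliary variables weight zero. An *expression of weight $r$* is a polynomial in these variables whose terms have total weight at most $r$. Its coefficients may be smooth functions of $\rho_1\in[0,1]$, of nonsingular $G_i$ and of positive definite $V_i$. A formal series $\sum_{r\ge0}\varepsilon^rA_r$ is *admissible* if each $A_r$ has weight $r$.

## 3. Two-sample extended empirical likelihood (EEL) for heterogeneous samples

### 3.1. Composite similarity mapping with translation

Let $\kappa$ be the odd member of $\{k-1,k\}$. Take scalars $a_r(c)$ for even $r$ with $0<r<2k$, and vectors $b_r(c)$ for odd $r<\kappa$. Each is an expression of weight $r$ in $\mu$ and the auxiliary variable $c$; they will be chosen in Section 3.3. A hat denotes evaluation at $\hat\mu$, including the corresponding $\hat G_i$ and $\hat V_i$. For $c\ge0$ define
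$$
\gamma(c)=\max\Big\{\frac12+\frac cn,\ 1+\sum_r\varepsilon^r\hat a_r(c)\Big\},\qquad
h_c(\pi)=\tilde\pi+\gamma(c)(\pi-\tilde\pi)+\sum_r\varepsilon^{r+1}\hat b_r(c\wedge n).
$$
The similarity $h_c$ acts on the OEL contour of level $c$ and preserves its shape. Its last term is the translation, which is absent when $k\le2$.

### 3.2. Extended empirical likelihood on the full parameter space

Define
$$
l^*(\pi)=\inf\{c\ge0:\ l(h_c^{-1}(\pi))\le c\},\qquad \pi\in\mathbb R^p.\tag{2}
$$
If a root does not exist, or some $\hat G_i$ or $\hat V_i$ is singular, set $l^*\equiv0$. Otherwise the origin is interior to the convex hull of the $g(Z_{ij},\tilde\theta_i)$ in each sample, so $l$ is bounded near $\tilde\pi$. Since $h_c^{-1}(\pi)\to\tilde\pi$ as $c\to\infty$, the function $l^*$ is finite on all of $\mathbb R^p$.

Put $\nu=(s-2k-2)/(2s)$. Call the array *$B$-bounded* if $\rho_iM(Z_{ij})\le B$ almost surely, where $1\le B\le n^{1/2-\nu}$, and then write $\beta=B\varepsilon$. The *local* version of $l^*$ restricts the two parameters to $|\theta_i-\theta_{i0}|\le d_0$, with $d_0$ sufficiently small. The proof of the main theorem reduces to this situation.

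**Lemma 1.** *There is an admissible series $R=\sum_r\varepsilon^rR_r(\zeta,\omega)$ in $\mathbb R^p$ with*
$$
R_0=\Sigma^{-1/2}(\omega+G_2^{-1}\zeta_{2g}-G_1^{-1}\zeta_{1g}),\qquad R_r(-\zeta,-\omega)=(-1)^{r+1}R_r(\zeta,\omega),
$$
*and with the following property. Let the array be $B$-bounded and satisfy Conditions 1 and 2. Fix $J$, and let $R^{[J]}=\sum_{r\le J}\varepsilon^rR_r$. Let $\mathcal G$ be the event that $\hat F_iM^2\le2F_iM^2$ and $|\zeta_{iu}|\le B^{|u|-1}\log n$, for $i=1,2$ and all $u$ in a sufficiently large finite set. On $\mathcal G$, for large $n$ and bounded $\omega$, the local version satisfies*
$$
l^*(\pi_0+\varepsilon\omega)=|R^{[J]}|^2+O(\beta^J).
$$
*The coefficients $a_r$ and $b_r$ first appear in $R_r$, through the respective terms $-a_r(|R_0|^2)R_0$ and $-\Sigma^{-1/2}b_r(|R_0|^2)$.*

We next define the formal Edgeworth expansion of $R$. For $q\ge2$, the joint cumulant of $\zeta_{iu_1},\dots,\zeta_{iu_q}$ is $\varepsilon^{q-2}\Gamma$, where
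$$
\Gamma=\rho_i^{q-2}\,n_i^{-1}\sum_j\operatorname{cum}_{F_{ij}}(\bar u_1,\dots,\bar u_q),\qquad \bar u=\rho_i^{\max(|u|-1,1)}u.\tag{3}
$$
Give this $\Gamma$ weight $|u_1|+\dots+|u_q|-2$. Let $\mathcal K$ be the formal cumulant generating function of $\zeta$. Expand $\exp\{\mathrm it^T(R-R_0)\}$ in powers of $\varepsilon$, and use $E\{A(\zeta)e^{z^T\zeta}\}=A(\partial_z)e^{\mathcal K(z)}$ for polynomials $A$. This gives
$$
Ee^{\mathrm it^TR}\sim\exp\{\mathrm it^T\Sigma^{-1/2}\omega-\tfrac12t^T(I-\Omega)t\}\sum_{r\ge0}\varepsilon^rP_r(\mathrm it,\omega).\tag{4}
$$
Here $P_0=1$, and for $r\ge1$ the polynomial $P_r$ vanishes at $t=0$. It has weight $r$ in $\mu$ and $\Gamma$, because the weight of $\Gamma$ in (3) is $q-2$ plus the weights of the $\zeta$'s involved.

Let $\varphi_r(x,\omega)$ be the signed density whose Fourier transform is the coefficient of $\varepsilon^r$ in (4), and put
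$$
e_r(c,\omega)=\int_{|x|^2\le c}\varphi_r(x,\omega)\,dx .
$$
Changing the signs of $\varepsilon$, $\zeta$ and $\omega$ shows that
$$
e_r(c,-\omega)=(-1)^re_r(c,\omega).\tag{5}
$$

**Lemma 2.** *Let the array be $B$-bounded with $B=n^{1/2-\nu}$. Assume Conditions 1 and 2, and Condition 3 for $|t|\le n^{k+2}$. Then $I-\Omega$ has a bounded inverse. For fixed $J\ge k/\nu$, fixed $c>0$ and bounded $\omega$, the local version satisfies*
$$
P\{l^*(\pi_0+\varepsilon\omega)\le c\}=\sum_{r=0}^J\varepsilon^re_r(c,\omega)+O(n^{-k}).
$$

### 3.3. Extended empirical likelihood of order $k$

We choose $a_r$ and $b_r$ by considering i.i.d. samples only. In that case $\Omega=0$, and each $\Gamma$ is an expression in $\mu$ of the weight assigned to it.

Let $f_p$ be the $\chi_p^2$ density. For $r\ge1$, both $\varphi_r(x,0)$ and $\nabla_\omega\varphi_r(x,0)$ are polynomials times the standard normal density, with integral zero. Averaging over spheres and integrating by parts shows that $e_r(c,0)$ and $\nabla_\omega e_r(c,0)$ are polynomials in $c$ times $cf_p(c)$.

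Proceed in increasing order of $r$. Let $e_r^\circ$ be the i.i.d. coefficient computed with only the corrections of index less than $r$. Set
$$
a_r(c)=-\frac{e_r^\circ(c,0)}{2cf_p(c)}\quad(r\text{ even},\ 0<r<2k),\qquad
b_r(c)=-\frac{p\,\Sigma\,\nabla_\omega e_r^\circ(c,0)}{2cf_p(c)}\quad(r\text{ odd},\ r<\kappa).\tag{6}
$$
These are expressions of weight $r$, as required.

Subtracting $\varepsilon^rw(R_0)$ from $R$ adds $\operatorname{div}(w\varphi_0)$ to $\varphi_r$. By Lemma 1 and the divergence theorem, $a_r$ therefore adds $2cf_p(c)a_r(c)$ to $e_r(c,0)$. Likewise $b_r$ adds $2p^{-1}cf_p(c)\Sigma^{-1}b_r(c)$ to $\nabla_\omega e_r(c,0)$. Together with (5), this gives, for i.i.d. samples and all $c$,
$$
e_r(c,0)=0\quad(0<r<2k),\qquad \nabla_\omega e_r(c,0)=0\quad(0\le r<\kappa).\tag{7}
$$
The second identity is local unbiasedness: to that order, the probability of covering a point is stationary at the true value.

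Write $l_k^*$ for (2) with the choice (6). Let $\mathcal C_{1-\alpha}=\{\pi:l_k^*(\pi)\le c_\alpha\}$, where $c_\alpha$ is the $(1-\alpha)$ quantile of $\chi^2_p$. Let $\mathcal N$ be a standard normal vector in $\mathbb R^p$.

**Theorem 1.** *Under Conditions 1–4, for every fixed $c>0$,*
$$
\big|P\{l_k^*(\pi_0)\le c\}-P\{\mathcal N^T(I-\Omega)\mathcal N\le c\}\big|\le C\big(n^{-k}+n^{-k/2}D^{1/2}+n^{-2\nu}D\big).\tag{8}
$$
*Consequently (1) holds for every fixed $\alpha\in(0,1)$. In particular:*

*(i) $P(\pi_0\in\mathcal C_{1-\alpha})\ge1-\alpha-Cn^{-k}$;*

*(ii) if $Eg(Z_{ij},\theta_{i0})=0$ for all $i,j$, then $P(\pi_0\in\mathcal C_{1-\alpha})=1-\alpha+O(n^{-k})$.*

*The constants depend only on $k$, $p$, the level and the constants in the conditions. They are uniform over $n_1\ge n$.*

For comparison with Tsao and Wu (2014), take $k=2$ and $N=n_1+n_2$. Whenever the i.i.d. OEL has a Bartlett expansion with leading error $-N^{-1}\eta cf_p(c)$, formula (6) gives $a_2/n=\eta/(2N)$. On bounded levels $\gamma$ is then their second-order expansion factor, with exponent $\delta(n)=0$ and $\eta$ estimated. So Theorem 1 extends the guarantee for that procedure to heterogeneous data. Beyond the second order, dilation alone does not suffice.

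**Theorem 2.** *Let $k\ge3$, and let $l_k^\circ$ be constructed by the recursion (6) with every $b_r$ replaced by zero. There is a bounded array with $p=1$ and $n_1=n_2=n$ even, satisfying Conditions 1–4, for which*
$$
P\{l_k^\circ(\pi_0)\le c_\alpha\}=1-\alpha-\frac{c_\alpha f_1(c_\alpha)}{8n^2}+o(n^{-2}).
$$

Since Theorem 1 is uniform, it can be applied conditionally and then integrated. This gives a result for dependent data with no mixing assumption.

**Corollary 1.** *Suppose the observations are independent given a $\sigma$-field $\mathcal F$, and $E\{g(Z_{ij},\theta_{i0})\mid\mathcal F\}=0$. Suppose their conditional laws satisfy Conditions 1–4 with nonrandom constants, outside an event of probability $O(n^{-k})$. Then $P(\pi_0\in\mathcal C_{1-\alpha})=1-\alpha+O(n^{-k})$.*

For example, $\mathcal F$ may contain covariates or a volatility process shared by the two samples.

## 4. Applications

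We revisit the two applications of Tsao and Wu (2014). In both, $g$ is affine in $\theta$, so Condition 4 is automatic.

For Condition 3 we use the following observation. Let $Y$ have a density bounded below on an interval of fixed length. Suppose the derivative of a phase $\psi$ has modulus between two positive multiples of $|t|$ there, where $|t|\ge1$. Then the law of $\psi(Y)$ dominates a fixed multiple of a uniform law on an interval whose length is bounded below. Hence $|Ee^{\mathrm i\psi(Y)}|$ is bounded away from one.

### 4.1. Application 1: Gini indices from stratified data

Let $Z_{ij}$ be a pair of independent nonnegative incomes from a stratum with mean $m_{ij}$ and Gini index $\vartheta_{ij}$. The estimating function of Peng (2011) is
$$
g\{(x,x'),\theta\}=\tfrac12|x-x'|-\tfrac12\theta(x+x').
$$
Its root is the income-weighted index $\theta_{i0}=\sum_jm_{ij}\vartheta_{ij}/\sum_jm_{ij}$.

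Suppose the incomes have bounded $s$th moments, and each has a density bounded below on an interval of fixed length within a fixed bounded set. Conditions 1 and 2 are immediate. For Condition 3, hold $x$ in the upper half of that interval and vary $x'$ in the lower half. There $\partial g/\partial x'=-(1+\theta_{20})/2$, so the observation above applies.

Thus (1) holds even with a different stratum for every pair. If the strata of each population share a Gini index, for example because they differ only in price level, the coverage error is $O(n^{-k})$.

### 4.2. Application 2: Regression models with fixed designs

Let $Z_{ij}=(x_{ij},Y_{ij})$ and $g=x(y-x^T\theta)$. Suppose the $x_{ij}$ are nonrandom and bounded, and $n_i^{-1}\sum_jx_{ij}x_{ij}^T$ has a bounded inverse. Let the responses satisfy the moment and density assumptions of Section 4.1. Conditions 1 and 2 again hold. For each $t$, a fixed positive fraction of the design points have $|t^Tx_{2j}|$ at least a fixed multiple of $|t|$, which gives Condition 3.

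If both linear models are correct, the coverage error for the difference of the coefficient vectors is $O(n^{-k})$. Every error term may have its own unknown distribution. If the models are misspecified, $\theta_{i0}$ is the least squares projection coefficient on the observed design, and the region undercovers by at most $O(n^{-k})$.

## 5. Appendix

A quantity is called *negligible* if it is $O(n^{-A})$ for every $A$.

### Proof of Lemma 1

On $\mathcal G$, an expression of weight $r$ is $O(B^r\log^Cn)$ when its auxiliary variables are bounded by a power of $\log n$. Say that a quantity *has an admissible expansion* if, for each $J$, it differs from the $J$th partial sum of an admissible series by $O(\beta^{J+1}\log^Cn)$.

This property is preserved by sums, products and substitution. By Taylor's theorem, it is also preserved by the smooth matrix functions used below. Suppose that $f$ and its derivative have admissible expansions with no term of order zero. Then $y=y_0+f(y)$ is a contraction equation on a ball of suitable polylogarithmic radius. Each iteration gains a factor $\beta\log^Cn$, so the solution has an admissible expansion.

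*Step 1: roots and sample moments.* Each $\theta$-derivative of a monomial is a sum of monomials of the same degree. Also
$$
\rho_i^{(|u|-2)_+}\hat F_iu=\mu_{iu}+\varepsilon\zeta_{iu},\qquad
\rho_i^{(|u|-2)_+}\hat F_iM^{|u|}\le CB^{(|u|-2)_+}.
$$
Taylor expansion of $\sqrt n\,\hat F_ig(\cdot,\theta_{i0}+\varepsilon v)=0$ therefore gives an admissible expansion of $\sqrt n(\tilde\theta_i-\theta_{i0})$, with leading term $-G_i^{-1}\zeta_{ig}$. The root is unique in the $d_0$-ball, where the sample Jacobian is $G_i+o(1)+O(d_0)$.

A second Taylor expansion shows that $\varepsilon^{(|u|-2)_+}\hat\mu_{iu}$ has an admissible expansion beginning with $\varepsilon^{(|u|-2)_+}\mu_{iu}$. Under $(\varepsilon,\zeta)\mapsto(-\varepsilon,-\zeta)$, the series for $\sqrt n(\tilde\theta_i-\theta_{i0})$ changes sign and that for $\hat\mu_{iu}$ does not.

*Step 2: localization.* Let $1\le A\le\log^Cn$. Suppose the weights $p_j=(1+d_j)/n_i$ are feasible at $\theta$ and $-2\sum_j\log(1+d_j)\le A^2$. Since $\sum_jd_j=0$, we have $\sum_j\min(d_j^2,|d_j|)\le CA^2$. Apply the Cauchy–Schwarz inequality where $|d_j|\le1$, and use $M\le\beta n_i^{1/2}$ elsewhere. This gives
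$$
n_i^{-1}\sum_j|d_j|M(Z_{ij})\le Cn_i^{-1/2}(A+\beta A^2)\le CAn_i^{-1/2}.
$$
The weighted estimating function is thus $O(An_i^{-1/2})$ at $\tilde\theta_i$. Its Jacobian on the $d_0$-ball is $G_i+o(1)+O(d_0)$. Hence
$$
|\theta-\tilde\theta_i|\le CAn_i^{-1/2}.\tag{9}
$$
If $g$ is affine in $\theta$, the Jacobian is constant, and (9) holds without restricting $\theta$ to the ball.

*Step 3: the OEL.* Put
$$
\Phi_i(\lambda,v)=2\sum_j\log\{1+n_i^{-1/2}\lambda^Tg(Z_{ij},\tilde\theta_i+n_i^{-1/2}v)\}.
$$
Its linear Taylor term vanishes, and its quadratic term is $2\lambda^T\hat G_iv-\lambda^T\hat V_i\lambda$. A term of total degree $r+2$ has as coefficient $(\rho_i\varepsilon)^r$ times sample moments of degree at most $r+2$. This is $\varepsilon^r$ times an expression of weight $r$ in $\hat\mu$. The remainder after degree $J+2$, together with its first two derivatives, is
$$
O\big(n_i^{-(J+1)/2}\hat F_iM^{J+3}\log^Cn\big)=O(\beta^{J+1}\log^Cn).
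$$

By Lagrange duality, $l_i(\tilde\theta_i+n_i^{-1/2}v)$ is the value of $\Phi_i$ where $\partial_\lambda\Phi_i=0$. To obtain $l(\tilde\pi+\varepsilon x)$, we minimize the sum of these values subject to $v_2-\rho_1v_1=x$. The point $(v_1,v_2)=(0,x)$ has value $O(1+|x|^2)$. By (9), the minimum is attained with $|v_i|\le C(1+|x|)$, and so it satisfies the Lagrange equations. Their linear part is
$$
\hat G_iv_i=\hat V_i\lambda_i,\qquad \hat G_1^T\lambda_1+\rho_1\hat G_2^T\lambda_2=0,\qquad v_2-\rho_1v_1=x.
$$
This system has a bounded inverse, uniformly in $\rho_1\in[0,1]$. Iteration gives
$$
l(\tilde\pi+\varepsilon x)\sim x^T\hat\Sigma^{-1}x+\sum_{r\ge1}\varepsilon^rA_r(x),
$$
where $A_r$ is homogeneous of degree $r+2$ in $x$ and has weight $r$ in $\hat\mu$. By Euler's identity this series equals $|S(x)|^2$, where
$$
S(x)=\Big\{\hat\Sigma^{-1}+\sum_{r\ge1}\frac{\varepsilon^r\nabla^2A_r(x)}{(r+1)(r+2)}\Big\}^{1/2}x .
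$$

*Step 4: the EEL.* Take $\pi=\pi_0+\varepsilon\omega$ and $x=\sqrt n(\pi-\tilde\pi)=O(\log n)$. For $0\le c\le\log^3n$, the second term in the maximum defining $\gamma$ is the larger. Up to $O(\beta^{J+1}\log^Cn)$, the function $c\mapsto l(h_c^{-1}\pi)$ equals a nonnegative function of size $O(\log^2n)$ with derivative $o(1)$. Thus (2) differs from the fixed point of that function by $O(\beta^{J+1}\log^Cn)=O(\beta^J)$.

The fixed point has expansion $|R|^2$, where $R$ is obtained by iterating
$$
R=S\left(\frac{x-\sum_r\varepsilon^r\hat b_r(|R|^2)}{1+\sum_r\varepsilon^r\hat a_r(|R|^2)}\right).
$$
Substitute the expansions of Step 1. The equation shows how $a_r$ and $b_r$ first enter. It is preserved when $\varepsilon$, $\zeta$, $\omega$ and $R$ all change sign, which gives the parity. $\square$

### Proof of Lemma 2

Let $\xi$ be the finite vector with coordinates $\zeta_{iu}/B^{|u|-1}$. It is a sum of independent centred vectors bounded by $C\beta$, with bounded total variance. By Bernstein's inequality, each moment of $\xi$ is bounded and $P(\max|\xi_{iu}|>\log n)$ is negligible. The same inequality applies to $\hat F_iM^2$, whose summands are at most $\beta^2$. Hence $P(\mathcal G^c)$ is negligible. By admissibility,
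$$
R^{[J]}=R_0+\sum_{r=1}^J\beta^r\tilde R_r(\xi),
$$
where the polynomials $\tilde R_r$ have bounded coefficients.

Every characteristic function satisfies $1-|\phi(2v)|^2\le4\{1-|\phi(v)|^2\}$. Condition 3 therefore extends to
$$
n^{-1}\sum_j\big[1-|F_{2j}e^{\mathrm i(t^Tg+w^TU)}|^2\big]\ge c_1\min(1,|t|^2),\qquad |w|\le c_0|t|,\quad |t|\le n^{k+2}.\tag{10}
$$
Letting $t\to0$ with $w=0$ bounds $V_2-\Delta_2$ below, and hence also $I-\Omega$.

*Low frequencies.* For complex $z$ with $|z|\le c_2/\beta$, every factor of $Ee^{z^T\xi}$ is close to one. So $\log Ee^{z^T\xi}$ is analytic and $O(|z|^2)$ there. By Cauchy's estimates, its Taylor coefficients of degree $r+2$ are $O(\beta^r)$. On a smaller ball, the remainder after degree $J+2$ is $O(\beta^{J+1}|z|^{J+3})$. The exponential of the quadratic term is bounded when $|\operatorname{Re}z|\le1$.

Exponentiating and applying Cauchy's estimates again gives the expansion of $E\{A(\xi)e^{\mathrm it^TR_0}\}$ for each fixed polynomial $A$, when $\beta|t|^3\le1$. Also expand $\exp\{\mathrm it^T\sum_r\beta^r\tilde R_r(\xi)\}$ to order $J$ in $\beta$. The remainder is at most $C\beta^{J+1}(1+|t|)^{J+1}(1+|\xi|)^C$. We obtain
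$$
Ee^{\mathrm it^TR^{[J]}}=\sum_{r=0}^J\varepsilon^r\hat\varphi_r(t)+O\{\beta^{J+1}(1+|t|)^{C}\}.
$$
Choose $b\in(0,\nu/3)$ so small that the integral of this remainder over $|t|\le n^b$ is $O(\beta^J)$, and therefore $O(n^{-k})$.

*High frequencies.* Let $n^b\le|t|\le n^{k+2}$. Take a smooth compactly supported $\psi$ equal to one on the unit cube, and put
$$
f(x)=\psi(x/\log n)\exp\Big\{\mathrm it^T\sum_{r=1}^J\beta^r\tilde R_r(x)\Big\}.
$$
Its derivatives of order $q$ are $O\{(|t|n^{-b})^q\}$. Hence $f(x)=\int e^{\mathrm iy^Tx}\check f(y)\,dy$, where for every $q$
$$
|\check f(y)|\le C_q(\log n)^{\dim\xi}\min\{1,(|t|n^{-b}/|y|)^q\}.
$$
Up to a negligible error,
$$
Ee^{\mathrm it^TR^{[J]}}=\int\check f(y)\,Ee^{\mathrm it^TR_0+\mathrm iy^T\xi}\,dy.
$$
For any fixed $c_3>0$, the part with $|y|>c_3|t|$ is negligible, as we see by taking $q$ large. If $c_3$ is small and $|y|\le c_3|t|$, then (10) applies to the factors from the second sample. It bounds the expectation in the integral by $\exp\{-c_4\min(n,|t|^2)\}$. Thus $Ee^{\mathrm it^TR^{[J]}}$ is negligible in this range. So are the functions $\varepsilon^r\hat\varphi_r$.

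*Inversion.* Add an independent vector $n^{-k-1}\mathcal N$ to $R^{[J]}$. Frequencies above $n^{k+2}$ then contribute negligibly. The indicator of a bounded ball has a bounded Fourier transform. Fourier inversion therefore gives the asserted expansion for $P(|R^{[J]}+n^{-k-1}\mathcal N|^2\le c')$, uniformly for $c'$ near $c$.

By Lemma 1, this squared norm is within $O(n^{-k})$ of $l^*(\pi_0+\varepsilon\omega)$, except with negligible probability. Since $\sum_r\varepsilon^re_r(c',\omega)$ is uniformly Lipschitz near $c$, the lemma follows. $\square$

### Two lemmas on heterogeneity

Consider an array as in Lemma 2. We separate the variation in the means $\delta_{ij}$ from all other heterogeneity.

Choose a constant $M_0$ so large that $F_i^0=F_i(\cdot\mid M\le M_0)$ is defined and the covariance $W_i$ of $g$ under $F_i^0$ has a bounded inverse. Conditions 1 and 2 permit this. Define signed measures by
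$$
dQ_i=W_i^{-1}(g-F_i^0g)\,dF_i^0,\qquad K_{ij}=\delta_{ij}^TQ_i,\qquad H_{ij}=F_{ij}-F_i-K_{ij}.
$$
Both $H_{ij}$ and $K_{ij}$ have mass zero, and
$$
\sum_jH_{ij}=\sum_jK_{ij}=0,\qquad H_{ij}g=0.\tag{11}
$$
For a fixed array they have bounded densities with respect to $F_i$, since $F_{ij}\le n_iF_i$.

For $0\le\sigma\le1$ let $F_{ij}^\sigma=F_i+H_{ij}+\sigma K_{ij}$. These signed measures have mass one and average $F_i$, and $F^1_{ij}=F_{ij}$. Cumulants are polynomials in moments, so (3) and (4) make sense for them. The series $R$ is unchanged, and $\Omega$ becomes $\sigma^2\Omega$. Write $E_r(\sigma)=E_r(c;\sigma)$ for the resulting $e_r(c,0)$, with primes denoting derivatives in $\sigma$. By (5), $E_r\equiv0$ for odd $r$.

**Lemma 3.** *Uniformly for $0\le\sigma\le1$,*
$$
|E_r(\sigma)|\le CB^{(r-2k)_+},\qquad |E_r'(\sigma)|\le CD^{1/2}B^{(r-k)_+},\qquad |E_r''(\sigma)|\le CDB^r.
$$

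*Proof.* Let $\tilde M=1+\rho_iM\le2B$. By Condition 2,
$$
F_i(M^2\tilde M^w)\le CB^{(w-2k)_+}.\tag{12}
$$
In particular, every $\mu_{iu}$ of weight $w$ is $O(B^{(w-2k)_+})$.

Expand a cumulant $\Gamma$ of weight $w$ in moments. The term with a single moment is independent of $\sigma$ and is bounded by (12). The other terms are multiples of
$$
\rho_i^{t-2}\,n_i^{-1}\sum_j\prod_{b=1}^tF_{ij}^\sigma U_b,\qquad t\ge2.\tag{13}
$$
Here $U_b$ is a monomial of degree $d_b$ multiplied by a power of $\rho_i$ with exponent at least $\max(d_b-1,1)$, and $\sum_bd_b=w+2$. Since $Q_i$ is supported on $\{M\le M_0\}$ and $|\delta_{ij}|\le CF_{ij}M$,
$$
|K_{ij}U_b|\le C\rho_i|\delta_{ij}|,\qquad |F_{ij}^\sigma U_b|\le CF_{ij}(M\tilde M^{d_b-1}).
$$
For nonnegative increasing functions of $M$, the product of the expectations is at most the expectation of the product. Therefore (13) and its first two derivatives are bounded, respectively, by constant multiples of
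$$
F_i(M^2\tilde M^w),\qquad n_i^{-1}\sum_j\rho_i|\delta_{ij}|\,F_{ij}(M\tilde M^w),\qquad B^w\,n_i^{-1}\sum_j\rho_i^2|\delta_{ij}|^2 .
$$
By the Cauchy–Schwarz inequality and (12), the middle quantity is $O(D^{1/2}B^{(w-k)_+})$. So $\Gamma$ obeys the three asserted bounds with $w$ in place of $r$.

Finally, $E_r$ is a finite sum of products of $\mu$'s and $\Gamma$'s of total weight at most $r$. Each product is multiplied by a bounded smooth function of $I-\sigma^2\Omega$, whose first two $\sigma$-derivatives are $O(D)$. The product rule completes the proof. $\square$

The next lemma is the central step. Its proof expands a product measure about the power of its average and uses the vanishing of the linear term. The same device appears, for divergence bounds, in Han and Niles-Weed (2024).

**Lemma 4.** *With the choice (6), $E_r(0)=0$ for $0<r<2k$, and $E_r'(0)=0$ for $0\le r<k$.*

*Proof.* Fix the array and repeat each of its laws $L$ times. This leaves $\rho_i$, $\mu$, $\Gamma$ and $E_r$ unchanged. We let $L\to\infty$. In this proof $n_i$ and $\varepsilon$ refer to the enlarged samples, while $j$ indexes the original laws. Constants may depend on the fixed array, and $B$ is now a constant.

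Fix integers $h\ge1$ and $J>2k$, and put $T=|R^{[J]}(\zeta,0)|^{2h}$. This is a polynomial in $\varepsilon$ and $\zeta$; let $d_T$ be its degree in $\zeta$. Let $\mathcal E(\sigma)$ be its integral against the product of the $F_{ij}^\sigma$, each repeated $L$ times. By (3), $\mathcal E$ is a polynomial in $\varepsilon$ and $\sigma$. Differentiating (4) at $t=0$ shows that
$$
\text{the coefficient of }\varepsilon^r\text{ in }\mathcal E(\sigma)\text{ is }\int_0^\infty c^h\,dE_r(c;\sigma),\qquad r\le J.\tag{14}
$$

*Step 1: nearby i.i.d. laws.* For vectors $x,y$ with $|x|,|y|\le1$, define
$$
F_i^{x,y}=F_i+\varepsilon\sum_j(x_{ij}H_{ij}+y_{ij}K_{ij}).
$$
These are probability laws when $L$ is large. Let $\Psi(x,y)$ be the expectation of $T$ for i.i.d. samples from them. It is a polynomial of degree at most $d_T$, because each term of $T$ involves at most $d_T$ observations.

By (11), the root of $F_i^{x,y}$ is $\theta_{i0}+O(\varepsilon|y|)$. If $\pi^{x,y}$ is the difference of these roots, then $\pi_0=\pi^{x,y}+\varepsilon\omega$ with $|\omega|\le C|y|$.

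Apply Lemma 1 to the same statistic $l_k^*(\pi_0)$ twice, once about $(F_1,F_2)$ and once about $(F_1^{x,y},F_2^{x,y})$. By (9), the two local versions agree. The lemma is deterministic on $\mathcal G$. Under sampling from the $F_i^{x,y}$, both versions of $\mathcal G$ fail with negligible probability, since the original $\zeta$ has bounded mean. Off these events, both polynomials are bounded by a power of $n$. Hence
$$
\Psi(x,y)=\sum_{r=0}^J\varepsilon^r\int_0^\infty c^h\,de_r(c,\omega)+O(\varepsilon^{2k}),\tag{15}
$$
where the $e_r$ are the i.i.d. coefficients of the pair $F_i^{x,y}$. Let $m_h=E|\mathcal N|^{2h}$. Taylor expansion in $\omega$ and (7) give
$$
|\Psi(x,y)-m_h|\le C(|y|^2+\varepsilon^\kappa|y|+\varepsilon^{2k}).\tag{16}
$$

All norms on polynomials of bounded degree in a fixed number of variables are equivalent. So the coefficients of $\Psi$ are bounded. Taking $y=0$ in (16) shows that the coefficients of $\Psi-m_h$ not involving $y$ are $O(\varepsilon^{2k})$. Taking $|y|=\varepsilon^\kappa$, and using $\kappa\le k$, then shows that the coefficients linear in $y$ are $O(\varepsilon^\kappa)$.

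*Step 2: passage to the heterogeneous array.* Introduce commuting indeterminates $\mathsf H_{ij}$ and $\mathsf K_{ij}$, and define a linear functional $\mathcal T$ on polynomials in them. For a product of indeterminates, integrate $T$ against the corresponding signed measures in distinct coordinates of the appropriate samples, and against $F_i$ in the remaining coordinates. The choice of coordinates is immaterial, because $T$ is symmetric within each sample. The integral vanishes if there are more than $d_T$ factors, since each factor has mass zero. We define $\mathcal T$ to be zero on all products of degree above $d_T$.

Consider a product with $d_i$ factors from sample $i$, where $1\le d=d_1+d_2\le d_T$. Up to a fixed combinatorial factor, the corresponding coefficient of $\Psi$ is its $\mathcal T$-value times
$$
\varepsilon^d\prod_in_i(n_i-1)\cdots(n_i-d_i+1)\asymp\varepsilon^{-d}.
$$
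By Step 1, its $\mathcal T$-value is therefore
$$
O(\varepsilon^{d+2k})\ \text{ if it has no factor }\mathsf K,\qquad
O(\varepsilon^{d+\kappa})\ \text{ if it has exactly one.}\tag{17}
$$
Also $\mathcal T(1)=m_h+O(\varepsilon^{2k})$.

Put $\mathsf X_{ij}=\mathsf H_{ij}+\sigma\mathsf K_{ij}$. Expanding the product measure gives the exact identity
$$
\mathcal E(\sigma)=\mathcal T\prod_{i,j}(1+\mathsf X_{ij})^L
=\mathcal T\exp\Big\{L\sum_{t\ge2}\frac{(-1)^{t-1}}t\sum_{i,j}\mathsf X_{ij}^t\Big\}.\tag{18}
$$
The term $t=1$ is omitted because, by (11), $\mathcal T$ annihilates every multiple of $\sum_j\mathsf X_{ij}$.

In the last exponential, each factor $L$ comes with degree at least two. Products of degree $d$ thus have coefficients $O(L^{d/2})=O(\varepsilon^{-d})$, and only degrees up to $d_T$ contribute. By (17),
$$
\mathcal E(0)=m_h+O(\varepsilon^{2k}),\qquad \mathcal E'(0)=O(\varepsilon^\kappa).
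$$

By (14), all moments of $dE_r(\cdot\,;0)$ vanish for $0<r<2k$, and all moments of $dE_r'(\cdot\,;0)$ vanish for $r<\kappa$. This includes the total masses, by (4). These signed measures have exponential tails, so they are zero. If $\kappa=k-1$, the remaining index $r=\kappa$ is odd, and $E_\kappa\equiv0$. $\square$

### Proof of Theorem 1

It suffices to consider large $n$. Take $B=n^{1/2-\nu}$ and $B_i=B/\rho_i$, and replace $F_{ij}$ by $F_{ij}^B=F_{ij}(\cdot\mid M\le B_i)$. This changes the joint law of the data in total variation by at most
$$
C\sum_in_iB_i^{-s}\le Cn^{1-s/2+\nu s}=Cn^{-k}.
$$
If $|f|\le CM^d$ with $d\in\{1,2\}$, then
$$
\sum_j|F_{ij}^Bf-F_{ij}f|\le Cn_iB_i^{d-s}\le Cn^{-k}n_i^{d/2}.
$$
Hence the roots move by $O(n^{-k-1/2})$, and $G_i$, $V_i$, $\Delta_i$ and $\Omega$ change by $O(n^{-k})$. Conditions 1 and 2 persist, with slightly different constants.

Condition 3 persists for $|t|\le n^{k+2}$. Indeed, truncation changes each characteristic function by $O(n^{-k})$. By Taylor's theorem, on $\{M\le B\}$ a monomial at the new root equals its value at the old root, plus a finite combination of monomials with coefficients $o(1)$, plus $O(n^{-k-3})$. We apply Condition 3 to this larger vector of monomials.

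By Condition 4, outside an event of probability $O(n^{-k})$ the sets $\{l_i\le c+2\}$ lie inside the balls defining the local version. On that event, the local and global versions agree on whether $l_k^*(\pi_0)\le c$. For affine $g$, Condition 4 itself follows from the truncation just made and the unrestricted form of (9).

Apply Lemma 2 to the truncated array, with $\omega=O(n^{-k})$ accounting for the movement of the roots. The functions $\varepsilon^re_r$ are uniformly Lipschitz in $\omega$, so
$$
P\{l_k^*(\pi_0)\le c\}=P\{\mathcal N^T(I-\Omega)\mathcal N\le c\}+\sum_{r=2}^J\varepsilon^rE_r(1)+O(n^{-k}).\tag{19}
$$
Use $|E_r(1)|\le|E_r(0)|+|E_r'(0)|+\sup_\sigma|E_r''(\sigma)|$. By Lemma 4, the first term occurs only for $r\ge2k$ and the second only for $r\ge k$. Lemma 3 and $B\varepsilon\le1$ give
$$
\varepsilon^r|E_r(1)|\le C(\varepsilon^{2k}+\varepsilon^kD^{1/2}+\beta^2D),\qquad 2\le r\le J.
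$$
The $O(n^{-k})$ change in $D$ caused by truncation is absorbed in this bound. This proves (8).

Let $\lambda$ be the largest eigenvalue of $\Omega$. Then $D/p\le\lambda\le D$, and $\lambda$ is bounded away from one. The difference
$$
P\{\mathcal N^T(I-\Omega)\mathcal N\le c\}-P(\chi_p^2\le c)
$$
is at most $P\{c<\chi_p^2\le c/(1-\lambda)\}\le CD$. After a rotation, it is at least
$$
P\{c<|\mathcal N|^2\le c/(1-\lambda/p),\ \mathcal N_1^2\ge|\mathcal N|^2/p\}\ge C^{-1}D,
$$
because the length and direction of $\mathcal N$ are independent. Finally, $n^{-2\nu}\to0$, and $n^{-k/2}D^{1/2}\le\epsilon D+n^{-k}/(4\epsilon)$ for every $\epsilon>0$. Thus (8) implies (1), and (i) and (ii) follow. $\square$

### Proof of Theorem 2

Write $z=(z',z'')$ and take $g(z,\theta)=z'-\theta z''$. Let the $U_{ij}$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Set
$$
Z_{1j}=(U_{1j},1),\qquad Z_{2j}=\big((-1)^j(d+U_{2j}),\ 1+U_{2j}\big),\qquad d=\frac1{2n}.
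$$
Both roots are zero and $D=d^2/(2+d^2)$. Conditions 1–4 hold with constant $M$, as in Section 4. We may take $dQ_2=g\,dF_2/V_2$.

Lemmas 1–3 apply to $l_k^\circ$. So does the proof of Lemma 4 with $\kappa=1$, which gives $E_r(0)=0$ for $0<r<2k$. Thus, with $c=c_\alpha$, (19) becomes
$$
P\{l_k^\circ(0)\le c\}=1-\alpha+\tfrac12d^2cf_1(c)+n^{-1}E_2'(0)+o(n^{-2}).\tag{20}
$$
The derivative $E_2'(0)$ is linear in the measures $K_{2j}=(-1)^jd\cdot Q_2$, and is continuous in the moments involved. So $E_2'(0)=d\{\Lambda(c)+o(1)\}$, where $\Lambda$ is the same derivative for the array with $d=0$, taken in the directions $K_{2j}=(-1)^jQ_2$. We compute $\Lambda$.

At $d=0$ we have $H_{2j}=(-1)^jH$, where $H=F_{22}-F_2$. Under $F_2+\tau H$, the marginal laws of $z'$ and $z''$ do not depend on $\tau$, and $Ez'z''=\tau$. For i.i.d. samples from $F_1$ and $F_2+\tau H$, put
$$
A_i=\sqrt n\,\hat F_iz',\qquad A''=\sqrt n(\hat F_2z''-1),\qquad S_i=\sqrt n(\hat F_iz'^2-1).
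$$
The third moments of $z'$ vanish. Hence, to first order in $\varepsilon$,
$$
l_1(\varepsilon v)=(A_1-v)^2(1-\varepsilon S_1),\qquad
l_2(\varepsilon v)=(A_2-v-\varepsilon vA'')^2(1-\varepsilon S_2+2\varepsilon\tau v).
$$
In the coefficient $e_1$, the polynomial $R_1$ may be replaced by its conditional mean given $(A_1,A_2)$ under the limiting normal law. This replaces $S_i$ by $0$ and $A''$ by $\tau A_2$. It turns the second expression into $(A_2-v-\varepsilon\tau v^2)^2$, to first order. Minimizing subject to $v_2-v_1=\omega$ gives the signed root
$$
2^{-1/2}(\omega+A_1-A_2+\varepsilon\tau\hat v^2),\qquad \hat v=\tfrac12(A_1+A_2+\omega).
$$
Under the normal law, $\hat v$ is independent of $A_1-A_2$, and $E\hat v^2=1/2+\omega^2/4$. Since $P\{(\mathcal N+a)^2\le c\}=P(\chi_1^2\le c)-a^2cf_1(c)+O(a^4)$, we obtain
$$
\partial_\omega e_1(c,0)=-\tfrac12\tau cf_1(c).
$$

Now apply (15) with second law $F_2+\varepsilon(xH+yQ_2)$, for which $\omega=-y$. Put $I_h=\int_0^\infty c^h\,d\{cf_1(c)\}$. By (5), the first part of (7), and $k\ge3$,
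$$
\Psi(x,y)=m_h+\tfrac12\varepsilon^2xyI_h+O(y^2+\varepsilon^3|y|+\varepsilon^6).
$$
Taking $y=0$ and $y=\varepsilon^3$ gives $\partial_y\Psi(x,0)=\tfrac12\varepsilon^2xI_h+O(\varepsilon^3)$.

Identity (18) now reads $\mathcal E(\sigma)=\mathcal T\{1-(\mathsf H+\sigma\mathsf Q)^2\}^{n/2}$, where $\mathsf Q$ stands for $Q_2$. Converting coefficients of $\Psi$ to values of $\mathcal T$ as before,
$$
\mathcal E'(0)=-n\,\mathcal T\{\mathsf H\mathsf Q(1-\mathsf H^2)^{n/2-1}\}=-\tfrac12\varepsilon^2I_h+O(\varepsilon^3).
$$
This holds for every $h$, so (14) gives $\Lambda(c)=-cf_1(c)/2$. By (20), the coverage error is
$$
cf_1(c)\Big(\frac{d^2}2-\frac d{2n}\Big)+o(n^{-2})=-\frac{cf_1(c)}{8n^2}+o(n^{-2}).\qquad\square
$$

*Remark.* Like Theorem 5 of Tsao and Wu (2014), Theorem 1 concerns just-determined equations. The proof uses this to define the parameter under the perturbed laws in Lemma 4, and to ensure that $D$ controls every component of $\delta_{ij}$. We make no claim for over-determined equations.
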